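# Complexity of Enclosing Solutions of Linear Interval Equations within a Factor of the Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

For systems of $n$ linear interval equations and each fixed $\eta\in(0,1)$, it is NP-hard to compute an enclosure at most $2^{n^{1-\eta}}$ times wider than the optimal one in every coordinate, even if $\varrho(|A_c^{-1}|\Delta)=0$. Under the Satisfiability Hypothesis, the factor $2^{n/(\log n)^{1+\eta}}$ cannot be attained in polynomial time either. Conversely, the factor $2^{O(n\log\log n/\log n)}$ is attained in polynomial time whenever $\varrho(|A_c^{-1}|\Delta)$ is bounded by a constant less than 1.

**Keywords**

Linear interval equations, enclosure, overestimation, NP-hardness, approximation algorithm

## 1 Introduction

The quality of an enclosure is naturally judged by its width. Consider a system of $n$ linear interval equations in $n$ unknowns

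$$A^Ix=b^I,\qquad A^I=[A_c-\Delta,A_c+\Delta],\quad b^I=[b_c-\delta,b_c+\delta],\tag{1.1}$$

and let $X$ be the set of solutions of all the systems $Ax=b$ with $A\in A^I$, $b\in b^I$. Any box $[\underline y,\overline y]\supseteq X$ is an *enclosure*. When $A^I$ contains no singular matrix, we write $[\underline x,\overline x]$ for the smallest one. We say that an enclosure has *factor* $\varphi$ if

$$\overline y_i-\underline y_i\le\varphi\cdot(\overline x_i-\underline x_i)\qquad(i=1,\dots,n).\tag{1.2}$$

Throughout, $\varrho$ without an argument denotes the spectral radius $\varrho(|A_c^{-1}|\Delta)$, and the system is *strongly regular* if $\varrho<1$. Logarithms are binary.

Rohn and Kreinovich [20] showed that finding $[\underline x,\overline x]$ is NP-hard. Rohn [17] extended this to enclosures whose absolute error is polynomial in $n$, even for $\varrho=0$. Relative errors of the endpoints were treated by Rohn [18] and, for every fixed tolerance, by Kreinovich and Lakeyev [10]; see also the survey [7]. Both kinds of error can be large for an enclosure of factor 2: the first grows when $b^I$ is scaled, and the second when an endpoint is near zero. For ranges of polynomials, hardness of every constant factor in width was proved by Kreinovich and Kosheleva [9]. On the positive side, the classical estimates of overestimation in norm (see Neumaier [13]) do not give (1.2) for narrow coordinates.

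In this paper we determine almost exactly which factors can be guaranteed in polynomial time when $\varrho$ is bounded away from 1. Theorem 1 replaces the additive polynomial error of [17] by a multiplicative error $2^{n^{1-\eta}}$, again assuming only P$\ne$NP and again for $\varrho=0$. Under the Satisfiability Hypothesis the error becomes $2^{n/(\log n)^{1+\eta}}$. Theorem 2 gives an algorithm which shows that the exponent 1 of the logarithm cannot be lowered. We know of no earlier polynomial-time method with a proved factor $2^{o(n)}$ for these systems. Three applications follow the proofs.

## 2 Preliminaries

The *size* $s$ of a 3CNF formula is its number of variables plus its number of clauses. The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [21] says, in the equivalent form of [12, Lemma 2.1], that for no $\tau<1$ can satisfiability of such formulas be decided in time $2^{O(s^\tau)}$. It is not affected by the recent refutation of the Exponential Time Hypothesis; see [12].

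We use two known results. The first is due to Dinur [4], building on Ben-Sasson and Sudan [2] (for this formulation see [12, Section 5]). The second is the Poincaré–Miranda theorem [11].

**Proposition 1** *There are a constant $\gamma>0$ and a polynomial-time algorithm which turns a 3CNF formula of size $s$ into a 3CNF formula with at most $s(\log s)^{O(1)}$ clauses, with the following property. If the first formula is satisfiable, so is the second. Otherwise every assignment violates at least a fraction $\gamma$ of the clauses of the second.*

**Proposition 2** *Let $W$ be a finite set and let $f:[0,1]^W\to R^W$ be continuous. If $f_v(\lambda)\le0$ whenever $\lambda_v=0$, and $f_v(\lambda)\ge0$ whenever $\lambda_v=1$, then $f$ has a zero.*

As in [17], an *enclosure algorithm* receives a system (1.1) with rational data and either returns a rational enclosure or reports failure.

### 2.1 A family of systems

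Let $\varepsilon\in(0,1]$ be rational. We call a rational symmetric $m\times m$ matrix $M$ an *$\varepsilon$-matrix* if

$$\|M-I\|_\infty\le\varepsilon/2\quad\text{and}\quad m\ge2/\varepsilon^2,$$

where $\|\cdot\|_\infty$ is the maximum absolute row sum. The eigenvalues of such a matrix are at least $1/2$, and $\|M^{-1}-I\|_\infty\le\varepsilon$. Since $2y^TMz\le y^TMy+z^TMz$, we have

$$\|M\|_{\infty,1}:=\max_{\|z\|_\infty\le1}\|Mz\|_1=\max_{z\in\{-1,1\}^m}z^TMz\ge m/2.\tag{2.1}$$

Let $F_\varepsilon$ be the family of systems

$$\begin{pmatrix}1&E^I&&&\\&M^{-1}&E^I&&\\&&\ddots&\ddots&\\&&&M^{-1}&E^I\\&&&&1\end{pmatrix}x=\begin{pmatrix}0\\0\\\vdots\\0\\1\end{pmatrix}.\tag{2.2}$$

Here $M$ is an $\varepsilon$-matrix, the block $M^{-1}$ occurs $k\ge1$ times, and each $E^I$ is a block of the appropriate shape with all entries equal to $[-\varepsilon,\varepsilon]$. The size of the system is $n=km+2$. Its midpoint matrix is symmetric positive definite and satisfies $\|A_c-I\|_\infty\le\varepsilon$. The matrix $|A_c^{-1}|\Delta$ is strictly upper triangular, so $\varrho=0$.

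The use of a block $M^{-1}$ to express $\|M\|_{\infty,1}$ comes from [17]. We connect $k$ such blocks in series. Enlarging a gap by taking products is a standard device; for matrix norms see [3].

**Lemma 1** *For the system (2.2),*

$$\overline x_1=-\underline x_1=\varepsilon\,(\varepsilon\|M\|_{\infty,1})^k\ge1.$$

*Proof.* Split $x$ into blocks $x_1,x^1,\dots,x^k$ and $x^{k+1}=(x_n)$. The interval coefficients vary independently, so $x\in X$ if and only if

$$x_n=1,\qquad\|M^{-1}x^j\|_\infty\le\varepsilon\|x^{j+1}\|_1\quad(1\le j\le k),\qquad|x_1|\le\varepsilon\|x^1\|_1.$$

For given $x^{j+1}$, the largest possible value of $\|x^j\|_1$ is $\varepsilon\|M\|_{\infty,1}\|x^{j+1}\|_1$. This gives the formula. The inequality holds because $\varepsilon\|M\|_{\infty,1}\ge1/\varepsilon\ge1$ by (2.1). □

The norm (2.1) is known to be hard to approximate within some constant factor (Alon and Naor [1]). We need a version for $\varepsilon$-matrices of nearly linear size.

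**Lemma 2** *For each rational $\varepsilon\in(0,1]$ there are $\kappa>0$ and a polynomial-time algorithm which turns a 3CNF formula of size $s$ into an $\varepsilon$-matrix $M$ of size $m$, $s\le m\le s(\log s)^{O(1)}$, such that $\|M\|_{\infty,1}=m$ if the formula is satisfiable and $\|M\|_{\infty,1}\le2^{-\kappa}m$ otherwise.*

*Proof.* Apply Proposition 1. By repeating literals, and repeating the whole list of clauses, we may assume that the new formula has $r\ge\max\{s,\varepsilon^{-2}\}$ clauses of exactly three literals. Give each clause $C$ six indices of its own, so that $m=6r$. The first three stand for its literals.

For each variable, the indices of its occurrences form a *group*. Put $\sigma_i=-1$ for a negated occurrence and $\sigma_i=1$ for an unnegated one. The fourth indices of all the clauses form one more group $S_0$, with $\sigma_i=1$. Define a symmetric matrix $L$ by

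$$z^TLz=\sum_C\Big(\sum_{i\in C}z_i\Big)^2+\sum_S\Big(\sum_{i\in S}z_i^2-\frac1{|S|}\Big(\sum_{i\in S}\sigma_iz_i\Big)^2\Big),$$

where $S$ runs over the nonempty groups. The term of each clause and of each group is nonnegative. Each index lies in one clause and in at most one group, so $\|L\|_\infty\le6+2$. Hence $M=I-\frac{\varepsilon}{16}L$ is an $\varepsilon$-matrix.

Given a satisfying assignment, put $z_i=1$ at true literals, and $z_i=-1$ at false literals and on $S_0$. In each clause the first four entries sum to $-2$, $0$ or $2$, and we choose the last two in $\{-1,1\}$ to make the total zero. Then $z^TLz=0$, and (2.1) gives $\|M\|_{\infty,1}=m$.

Now let the formula be unsatisfiable and let $z\in\{-1,1\}^m$. In each group $S$ choose a majority value $\xi_S$ of the numbers $\sigma_iz_i$, and call $i\in S$ *deviant* if $\sigma_iz_i\ne\xi_S$. Replacing $z,\xi$ by $-z,-\xi$ if necessary, we may assume $\xi_{S_0}=-1$. A group with $j\le|S|/2$ deviant indices contributes $4j(|S|-j)/|S|\ge2j$ to $z^TLz$.

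Declare a variable true if its group has $\xi_S=1$. A violated clause either contains a deviant index, or has its first four entries equal to $-1$ and so contributes at least 4. Thus $z^TLz\ge2\gamma r=\gamma m/3$. With $\kappa=\varepsilon\gamma/48$ we obtain $\|M\|_{\infty,1}\le(1-\kappa)m\le2^{-\kappa}m$. □

### 2.2 Gains

We regard a square matrix as a weighted directed graph. The weight of a walk is the product of the entries along it. If $P\ge0$ and $R=\sum_{k\ge0}P^k$ is finite, then

$$R_{iv}R_{vj}\le R_{vv}R_{ij}.\tag{2.3}$$

This is the path product inequality for inverse M-matrices (see [8]). To verify it, let $f$ be the total weight of the walks from $i$ which end at their first visit to $v$. Then $R_{iv}=fR_{vv}$ and $R_{ij}\ge fR_{vj}$.

Let $B$ be a real square matrix indexed by a finite set $V$, with $\varrho(|B|)<1$. Put $H=(I-|B|)^{-1}$, and let $h\ge1$ be an upper bound on the diagonal entries of $H$. For $t\in[-1,1]^V$ and $T=\operatorname{diag}(t)$ define

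$$G^t=(I-BT)^{-1}B=B(I-TB)^{-1}=B+BTB+BTBTB+\cdots.$$

Thus $G^t_{ij}$ is a sum over the walks of positive length from $i$ to $j$, where each passage through an inner vertex $v$ carries an extra factor $t_v$. In particular, $|G^t|\le H-I$. For any two such vectors $t,t'$,

$$G^{t'}-G^t=G^t(T'-T)G^{t'}=G^{t'}(T'-T)G^t.\tag{2.4}$$

The first equality is checked by multiplying by $I-BT$ on the left and by $I-T'B$ on the right. The second follows by exchanging $t$ and $t'$.

For $W\subseteq V$ define the *gain from $i$ to $j$ through $W$* as

$$g_W(i,j)=\max\{|G^t_{ij}|;\ t\in[-1,1]^V,\ t_v=0\text{ for }v\notin W\}.$$

It is nondecreasing in $W$, and $g_\emptyset(i,j)=|B_{ij}|$. By Cramer's rule, $G^t_{ij}$ is a quotient of two affine functions of $t_v$ with nonvanishing denominator, hence monotone in $t_v$. The maximum is therefore attained with $t_v=\pm1$ on $W$, so all gains through $W$ can be found by $2^{|W|}$ matrix inversions.

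The next lemma is the main tool for the upper bound. Its difficulty is that the two gains on the left may require conflicting values of the same parameters.

**Lemma 3** *For all $i,j\in V$ and $w\in W$,*

$$g_W(i,w)\,g_W(w,j)\le8h^3|W|^2\,g_W(i,j).$$

*Proof.* Write $\alpha=g_W(i,w)$, $\beta=g_W(w,j)$, $g=g_W(i,j)$, and suppose that $\alpha\beta>8h^3|W|^2g$. In particular, $\alpha,\beta>0$. All parameter vectors below lie in $[-1,1]^V$ and vanish outside $W$.

Given $t$ and $v\in W$, choose $\tau=\pm1$ with $|t_v+\tau|\le1$, and obtain $t'$ by adding $\tau$ to $t_v$. By (2.4),

$$G^{t'}_{ij}-G^t_{ij}=\tau G^t_{iv}G^{t'}_{vj},\qquad(1-\tau G^t_{vv})G^{t'}_{vj}=G^t_{vj}.$$

Since $|1-\tau G^t_{vv}|\le H_{vv}\le h$, it follows that

$$|G^t_{iv}G^t_{vj}|\le2hg\qquad\text{for all }t\text{ and all }v\in W.\tag{2.5}$$

Let $t^0$ and $t^1$ attain $\alpha$ and $\beta$, respectively. For $\lambda\in[0,1]^W$ and $v\in W$ put

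$$t_v=(1-\lambda_v)t^0_v+\lambda_vt^1_v,\qquad p_v=\frac{|G^t_{iv}|H_{vw}}\alpha,\qquad q_v=\frac{H_{wv}|G^t_{vj}|}\beta.$$

The functions $f_v(\lambda)=\lambda_vp_v-(1-\lambda_v)q_v$ satisfy the assumptions of Proposition 2. Fix a common zero $\lambda$, and let $\omega_v=\lambda_vp_v=(1-\lambda_v)q_v$. By (2.3) we have $H_{vw}H_{wv}\le h^2$, so (2.5) gives

$$\omega_v^2=\lambda_v(1-\lambda_v)p_vq_v\le\frac{h^3g}{2\alpha\beta}<\frac1{16|W|^2}.$$

Hence $\sum_v\omega_v<1/4$. Now $|t^0_v-t_v|\le2\lambda_v$ and $|t^1_v-t_v|\le2(1-\lambda_v)$, and the two forms of (2.4) yield

$$|G^{t^0}_{iw}-G^t_{iw}|\le2\sum_{v\in W}\lambda_v|G^t_{iv}|H_{vw}=2\alpha\sum_v\omega_v<\frac\alpha2,$$

$$|G^{t^1}_{wj}-G^t_{wj}|\le2\sum_{v\in W}(1-\lambda_v)H_{wv}|G^t_{vj}|=2\beta\sum_v\omega_v<\frac\beta2.$$

Therefore $|G^t_{iw}G^t_{wj}|>\alpha\beta/4>2hg$, contrary to (2.5). □

**Lemma 4** *Let $K\ge1$ and $\Theta=2^{10}h^3K^2$. Let $k\ge1$, let $v_0,\dots,v_k\in V$, and let $W_1,\dots,W_k\subseteq V$ have at most $K$ elements each. Then*

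$$\prod_{i=1}^kg_{W_i}(v_{i-1},v_i)\le\frac{\Theta^{k-1}}{k^2}\,g_Z(v_0,v_k),$$

*where $Z=W_1\cup\dots\cup W_k\cup\{v_1,\dots,v_{k-1}\}$.*

*Proof.* For $k=1$ the two sides are equal. For $k\ge2$ put $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Then $k_1k_2\ge2k^2/9$ and $|Z|\le2kK$. Apply the induction hypothesis to the first $k_1$ and to the last $k_2$ factors, and then apply Lemma 3. The product is at most

$$\frac{\Theta^{k-2}}{(k_1k_2)^2}\,g_Z(v_0,v_{k_1})\,g_Z(v_{k_1},v_k)\le\frac{81\,\Theta^{k-2}}{4k^4}\cdot32h^3k^2K^2\,g_Z(v_0,v_k),$$

and $648h^3K^2\le\Theta$. □

## 3 Main results

**Theorem 1** *Let $\eta\in(0,1)$, and suppose that one of the following holds:*

*(a) $P\ne NP$, and $\varphi(n)=2^{n^{1-\eta}}$;*

*(b) SH is true, and $\varphi(n)=2^{n/(\log n)^{1+\eta}}$.*

*Let $\varepsilon\in(0,1]$ be rational. If a polynomial-time enclosure algorithm fails on no system in $F_\varepsilon$, then $F_\varepsilon$ contains systems of arbitrarily large size $n$ on which its output satisfies*

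$$\underline y_1\le\varphi(n)\,\underline x_1\quad\text{and}\quad\varphi(n)\,\overline x_1\le\overline y_1,\qquad\text{where }\ \overline x_1=-\underline x_1\ge1.\tag{3.1}$$

**Comments.** 1) By (3.1), the first coordinate is at least $\varphi(n)$ times too wide, and each of its endpoints is wrong by at least $\varphi(n)-1$. The latter eventually exceeds each of the polynomial errors in [17].

2) The systems of [17] have interval coefficients in one row of the matrix only, whereas ours have them in many rows. A change of family is unavoidable. In [17], $\overline x_1$ is a known multiple of $\|A\|_{\infty,1}$ for an $m\times m$ matrix with diagonal entries $m$ and other entries $0$ or $-1$. This norm lies between $m^2$ and $2m^2$, so on that family $\overline x_1$ is known in advance within a factor 2.

*Proof.* Suppose that the algorithm never fails on $F_\varepsilon$ and that (3.1) holds for no system of size $n\ge n_0$. For these systems the number $Y=\min\{-\underline y_1,\overline y_1\}$ satisfies

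$$\overline x_1\le Y<\varphi(n)\,\overline x_1.\tag{3.2}$$

Given a formula of size $s$, construct $M$ by Lemma 2 and form the system (2.2), so that $k\le n\le2km$. We choose $k$ as follows.

In case (a), fix an integer $p>1/\eta$ and take $k=m^p$. Then, as $s\to\infty$,

$$\log\varphi(n)\le2km/k^\eta=o(k).$$

In case (b), fix a rational $\tau$ with $1/(1+\eta)<\tau<1$ and take $k=2^{\lceil m^\tau\rceil}$. Then

$$\log\varphi(n)\le2km/m^{\tau(1+\eta)}=o(k).$$

In both cases $n\ge n_0$ and $\varphi(n)\le2^{\kappa k}$ once $s$ exceeds a constant. Smaller formulas are decided directly.

If the formula is satisfiable, Lemmas 1 and 2 and (3.2) give $Y\ge\varepsilon(\varepsilon m)^k$. If it is not, they give

$$Y<\varphi(n)\,2^{-\kappa k}\varepsilon(\varepsilon m)^k\le\varepsilon(\varepsilon m)^k.$$

One run of the algorithm and one comparison thus decide satisfiability in time polynomial in $km$. In case (a) this is polynomial in $s$, so P=NP. In case (b) it is $2^{O(m^\tau)}$, hence $2^{O(s^{\tau'})}$ for any $\tau'\in(\tau,1)$, so SH is false. Either conclusion contradicts the assumption. □

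**Theorem 2** *There is an algorithm which, given a strongly regular system (1.1) of size $n$ with rational data and an integer $K$, $2\le K\le n$, computes a rational enclosure with factor*

$$\left(\frac K{1-\varrho}\right)^{400n/K}.\tag{3.3}$$

*Its running time is at most $2^K$ times a fixed polynomial in the bit length of the input.*

**Comments.** 1) No complexity assumption is involved, and $b^I$ is arbitrary. The constant 400 has not been optimized.

2) Exhaustive search over small blocks is a familiar way to obtain weak approximations (see e.g. [5]). Here the blocks interact through cycles, so we choose them adaptively. The algorithm keeps a lower and an upper bound for each vertex of a graph, and a block consists of vertices at which the ratio of the two bounds is about the same.

*Proof.* **Step 1: reduction to gains.** Let $x_c=A_c^{-1}b_c$. Let $V$ consist of three copies $V_1,V_2,V_3$ of $\{1,\dots,n\}$ and one more vertex $o$, so that $|V|\le4n$. In this order of the indices put

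$$B=\begin{pmatrix}0&0&A_c^{-1}&0\\0&0&A_c^{-1}&x_c\\0&\Delta&0&\delta\\0&0&0&0\end{pmatrix}.$$

Closed walks alternate between $V_2$ and $V_3$, and $\varrho(|B|)=\sqrt\varrho<1$. A diagonal entry of a nonnegative matrix does not exceed its spectral radius. Applying this to the powers of $|A_c^{-1}|\Delta$ and $\Delta|A_c^{-1}|$, we see that the rational number $h=\max_vH_{vv}$ satisfies

$$h\le1/(1-\varrho).\tag{3.4}$$

Let $T_2,T_3$ be the diagonal blocks of $T$ belonging to $V_2,V_3$. Since $G^t=B+BTG^t$, the last column of $G^t$ is the unique vector $(z,x,f,0)$ with

$$z=A_c^{-1}T_3f,\qquad x=x_c+z,\qquad f=\Delta T_2x+\delta.\tag{3.5}$$

These equations imply $(A_c-T_3\Delta T_2)x=b_c+T_3\delta$, so $x\in X$.

Conversely, each $x\in X$ satisfies the Oettli–Prager inequality $|A_cx-b_c|\le\Delta|x|+\delta$ [14]. We can therefore choose $T_2,T_3$ with $T_2x=|x|$ and $A_cx-b_c=T_3(\Delta|x|+\delta)$, and then (3.5) holds with $z=x-x_c$ and $f=\Delta|x|+\delta$. (This description of $X$ goes back to Rohn [15].) As $x_c\in X$, we obtain for $i\in V_1$

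$$g_V(i,o)=\max_{x\in X}|x_i-(x_c)_i|\le\overline x_i-\underline x_i.$$

Put $\mu_v=g_V(v,o)$ for $v\ne o$, and $\mu_o=1$. We shall compute numbers $u_v$ such that

$$\mu_v\le u_v\le(hK)^{380n/K}\mu_v.\tag{3.6}$$

The intervals $[(x_c)_i-u_i,(x_c)_i+u_i]$, $i\in V_1$, then form an enclosure with factor $2(hK)^{380n/K}$. By (3.4) and $2\le K\le n$, this is at most (3.3).

If $H_{vo}=0$, then $\mu_v=0$; we set $u_v=0$ and delete $v$. No walk of nonzero weight between remaining vertices passes through a deleted one, so their gains and their entries of $H$ are unchanged. From now on $V$ denotes the set of remaining vertices.

**Step 2: lower and upper bounds.** Take $\Theta$ from Lemma 4. Put $\theta_o=1$. For $v\ne o$ let $\theta_v$ be the supremum of the products

$$\prod_{i=1}^k\frac{g_{W_i}(v_{i-1},v_i)}\Theta\tag{3.7}$$

over all sequences $v=v_0,v_1,\dots,v_k=o$ and all sets $W_i$ of at most $K$ vertices. Lemma 4 gives $\theta_v\le\mu_v$. By definition,

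$$\theta_v\ge g_W(v,w)\,\theta_w/\Theta\qquad(v\ne o,\ |W|\le K).\tag{3.8}$$

The numbers $\theta_v$ serve only in the analysis. The algorithm maintains powers of 4 with integer exponents, $l_v$ and $u_v$, such that

$$l_v\le\theta_v\le\mu_v\le u_v,\qquad l_o=u_o=1.\tag{3.9}$$

Initially $u_v$ is $H_{vo}$ rounded up to a power of 4. To initialize $l_v$, take a simple path of nonzero weight from $v$ to $o$, evaluate (3.7) along it with all $W_i=\emptyset$, and round down. The numbers

$$d_v=\log_4(u_v/l_v)$$

are nonnegative integers, and $d_o=0$.

**Step 3: the stopping rule.** Let $D$ be the least integer with $2^D>16\Theta hK^2=2^{14}(hK)^4$. Then $D\ge15$ and $2^D\le2^{15}(hK)^4\le(hK)^{19}$. Call an integer $p$ *thin* if

$$|\{v;\ |d_v-p|<D\}|\le K\qquad\text{and}\qquad\sum_{v\in V}2^{-|d_v-p|}\le K.\tag{3.10}$$

Summed over all integers $p$, the two left-hand sides equal $(2D-1)|V|$ and $3|V|$. Hence at most $(8D+8)n/K$ integers are not thin.

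The algorithm stops if there is no thin $p$ with $D\le p<\max_vd_v$. In that case

$$\max_vd_v\le D+(8D+8)n/K\le10Dn/K.$$

So $u_v\le(2^D)^{20n/K}l_v$ for each $v$, and (3.6) follows from (3.9).

**Step 4: an improvement.** Let $p$ be thin, with $D\le p<\max_vd_v$. We show how to decrease one of the $d_v$ by 1 while preserving (3.9). Put

$$U=\{v;\ d_v>p\},\qquad W=\{v;\ |d_v-p|<D\}.$$

Then $U\ne\emptyset$, $|W|\le K$ and $o\notin U\cup W$. For $v\in U$ let $W(v)=W$ if $v\in W$, and $W(v)=\emptyset$ otherwise. Compute, for $v\in U$ and $w\in V$,

$$Q_{vw}=\begin{cases}g_{W(v)}(v,w)&\text{if }w\notin W(v),\\0&\text{if }w\in W(v).\end{cases}$$

If $Q_{vw}l_w\ge4\Theta l_v$ for some $v\in U$ and $w\notin U$, then $4l_v\le\theta_v$ by (3.8). We multiply $l_v$ by 4, and the step is complete.

Assume therefore that there is no such pair. We shall find an upper bound that can be divided by 4. Put

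$$r_v=\sum_{w\notin U}Q_{vw}u_w\qquad(v\in U).$$

If $v\in U$, $w\notin U$ and $Q_{vw}>0$, then $d_w\le p<d_v$, and $v,w$ do not both belong to $W$. Hence $d_v-d_w\ge D$, and

$$\frac{Q_{vw}u_w}{u_v}=\frac{Q_{vw}l_w}{l_v}\,4^{d_w-d_v}\le4\Theta\,2^{-D}\,2^{-|d_v-p|}\,2^{-|d_w-p|}.$$

Summing over these pairs and using (3.10), we get

$$\sum_{v\in U}\frac{r_v}{u_v}\le4\Theta\,2^{-D}K^2<\frac1{4h}.\tag{3.11}$$

Next let $v\in U$ and $t\in[-1,1]^V$. Let $t'$ agree with $t$ on $W(v)$ and vanish elsewhere. By (2.4),

$$G^t_{vo}=G^{t'}_{vo}+\sum_{w\notin W(v)}G^{t'}_{vw}\,t_w\,G^t_{wo}.$$

The first term has modulus at most $Q_{vo}\mu_o$. The summand with $w=o$ vanishes, because row $o$ of $B$ is zero. Consequently

$$\mu_v\le\sum_{w\in V}Q_{vw}\mu_w\le\sum_{w\in U}Q_{vw}\mu_w+r_v\qquad(v\in U).\tag{3.12}$$

Let $P=(Q_{vw})_{v,w\in U}$. Call a walk of positive length from $v\in U$ a *leg* if its inner vertices lie in $W(v)$ and its last vertex does not. Then $Q_{vw}$ is at most the total $|B|$-weight of the legs from $v$ to $w$. A walk can be split into consecutive legs in at most one way, since a leg starting at $v$ must end at the first later vertex outside $W(v)$. It follows that $R=\sum_{k\ge0}P^k$ satisfies $R_{vw}\le H_{vw}$ for $v,w\in U$. In particular $P^k\to0$, $R=(I-P)^{-1}$, and $R_{vv}\le h$.

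Compute $u'=Rr$. Iterating (3.12) gives

$$0<\mu_v\le u'_v\qquad(v\in U).$$

For $i,v\in U$, inequality (2.3) gives $R_{iv}u'_v=\sum_wR_{iv}R_{vw}r_w\le hu'_i$. If we had $u_v<4u'_v$ for all $v\in U$, then (3.11) would imply

$$u'_i=\sum_{v\in U}R_{iv}u_v\frac{r_v}{u_v}\le4hu'_i\sum_{v\in U}\frac{r_v}{u_v}<u'_i,$$

which is impossible. So some $v\in U$ has $\mu_v\le u'_v\le u_v/4$, and we divide this $u_v$ by 4.

**Step 5: running time.** We repeat Steps 3 and 4 until the algorithm stops. The initial numbers $l_v,u_v$ have polynomial bit length, and all later values lie between them. Hence $\sum_vd_v$ is polynomially bounded. This bounds both the number of repetitions and the number of integers $p$ examined in each. One repetition needs the gains through a single set of at most $K$ vertices, that is, at most $2^K$ matrix inversions, and one further inversion to find $R$. All these matrices have rational entries of polynomial bit length, which gives the stated running time. □

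## 4 Application 1: the attainable factor

For $n\ge3$ take $K=\lceil\log n\rceil$ in Theorem 2. The algorithm then runs in polynomial time. On any class of strongly regular systems with $1/(1-\varrho)\le(\log n)^{O(1)}$ it has factor

$$2^{O(n\log\log n/\log n)}.\tag{4.1}$$

Together with Theorem 1(b), this gives a threshold. Fix $\varrho_0\in[0,1)$ and $a>0$, and ask for a polynomial-time algorithm with factor $2^{n/(\log n)^a}$ on all sufficiently large systems with $\varrho\le\varrho_0$. *Such an algorithm exists if $a<1$. Under SH, none exists if $a>1$.* The threshold is the same for every $\varrho_0$.

Theorem 2 also applies closer to the boundary of strong regularity. If $1/(1-\varrho)\le n^p$, then the choice $K=\lceil q\log n\rceil$ gives factor $2^{400(p+1)n/q}$ for large $n$. So for fixed $p$ and each fixed $\zeta>0$, the factor $(1+\zeta)^n$ is attainable in polynomial time for all large $n$.

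## 5 Application 2: preconditioning

The optimal enclosure of the preconditioned system $A_c^{-1}A^Ix=A_c^{-1}b^I$ is computable in polynomial time (Hansen [6], Rohn [16]). Rohn [19] gave a $4\times4$ example in which it doubles an endpoint. The family $F_\varepsilon$ shows, without any complexity assumption, that its factor can be exponential in $n$.

Fix $\varepsilon$, and let $M$ be a fixed block diagonal $\varepsilon$-matrix whose blocks are $3\times3$, with diagonal entries 1 and other entries $-\varepsilon/4$. With $e=(1,\dots,1)^T$, we have by (2.1)

$$\|M\|_{\infty,1}=m(1+\varepsilon/6),\qquad e^T|M|e=m(1+\varepsilon/2).$$

Preconditioning (2.2) leaves the right-hand side unchanged and produces the matrix $[I-|A_c^{-1}|\Delta,\,I+|A_c^{-1}|\Delta]$. Back substitution with its lower endpoint gives a solution with $x_1=\varepsilon(\varepsilon e^T|M|e)^k$. Reversing the signs of the off-diagonal entries in the first row gives the opposite value. By Lemma 1, every enclosure of the preconditioned system, viewed as an enclosure for (2.2), has factor at least

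$$\left(\frac{6+3\varepsilon}{6+\varepsilon}\right)^{(n-2)/m}=2^{\Omega(n)}.$$

Hence no method which encloses the whole solution set of this preconditioned system attains (4.1).

## 6 Application 3: matrices close to the identity

Replace each interval $[-\varepsilon,\varepsilon]$ in (2.2) by $[-\varepsilon/m,\varepsilon/m]$. Every $A\in A^I$ then satisfies $\|A-I\|_\infty\le2\varepsilon$, and the value of $\overline x_1$ in Lemma 1 is multiplied by $m^{-k-1}$. The proof of Theorem 1 goes through when the number compared with $Y$ is multiplied by the same amount; only the assertion $\overline x_1\ge1$ is lost. Under the respective assumptions, the factors $\varphi(n)$ of Theorem 1 are therefore unattainable in polynomial time even when all matrices in $A^I$ are strictly diagonally dominant and arbitrarily close to $I$.

## 7 Concluding remark

Theorem 2 is an asymptotic result. Its purpose is to show that Theorem 1(b) is nearly best possible, and with the present constants it is not a practical method. Two questions remain open. One is the borderline case $a=1$ in Section 4. The other is whether the dependence on $1-\varrho$ can be removed from (3.3), which would extend the threshold to all strongly regular systems.
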